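\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Eval}{\mathrm{EVAL}}

\begin{document}

\title{Simulating periodic quantum circuits with less than one bit per amplitude}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how little memory a simulation of a deep quantum circuit needs when it is allowed to recompute. Suppose a circuit on $Q$ qubits is repeated $G$ times, the final state is wanted with error $\sigma$, and $\ell=\lceil\log_2(QG/\sigma)\rceil$. In the usual low precision simulation, the number of bits per amplitude grows like $\ell$. We prove that $O((\log\ell)^2/\ell)$ bits of working memory per amplitude suffice, a quantity that tends to zero. The algorithm is randomized, never errs, streams out all the amplitudes, and takes expected time $2^Q\poly(QG/\sigma)$. We assume that $\ell\le Q^{3/2}$ and that one period has depth at most $2^{\sqrt\ell}$. The same memory bound holds for time-independent Hamiltonians, and it improves to $2^{-\Omega(\sqrt\ell)}$ when the spectrum is not concentrated in short intervals. The results come from a new linear solver. In particular, any $N\times N$ system with polynomial condition number can be solved to inverse polynomial accuracy in expected polynomial time with $o(N)$ bits. The bounds are asymptotic and do not cover circuits without periodicity.
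\end{abstract}

\section{Introduction}

The size of a Schr\"odinger simulation is limited by memory. A state of $Q$ qubits,
\begin{equation}
|\psi\rangle=\sum_{k=0}^{N-1}c_k|k\rangle,\qquad N=2^Q,
\end{equation}
occupies $NB$ bits when each amplitude is given $B$ bits, and $B$ has to grow with the length of the circuit because rounding errors accumulate. In the error model of Betelu \cite{Betelu}, $G$ error-prone steps and a final error $\sigma$ require $B\approx\log_2(G/\sigma^2)+5$, and he asked whether less storage can give the same error. Huffman, Pavlichin and Weissman \cite{HPW} observed logarithmic growth also with vector quantization, on a circuit that repeats one block many times.

Memory can be exchanged for time, but the known rate of exchange is poor. In the recursive method of Aaronson and Chen \cite{AC}, each halving of the memory multiplies the time by about the depth. A polynomial slowdown then saves only a constant factor, and reaching one bit per amplitude costs a factor $G^{\Theta(\log\log G)}$.\footnote{A recent catalytic algorithm for the matrix power $A^G$ has the same rate: dividing the memory by $k$ costs a factor $k^{O(\log G)}$ \cite{CDS}.}

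Our purpose is to show that a polynomial slowdown is enough to make $B$ tend to zero when the evolution repeats itself. This is the situation in Floquet circuits, Trotter circuits and time-independent Hamiltonian dynamics. Nothing is assumed about entanglement or gate connectivity.

The input is read-only and its numbers can be read to any requested precision. The output is write-only. We write $NB$ for the total number of bits of working memory. Time is counted in operations on words of $O(Q+\ell)$ bits, with $\ell$ defined below. A matrix is given as a list of at most $N_e$ nonzero entries, where $N_e\ge N$. Norms are Euclidean or operator norms, and $0<\sigma\le1/2$.

\begin{theorem}\label{thm:sim}
Let $G\ge1$ be an integer, let $\ell=\lceil\log_2(QG/\sigma)\rceil$, and assume $\ell\le Q^{3/2}$. Let $|\psi\rangle$ be one of the following states:
\begin{itemize}
\item $U^G|0\rangle$, where $U$ consists of at most $2^{\sqrt\ell}$ layers of disjoint one- and two-qubit gates (here put $N_e=N$);
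\item $e^{-iHt}|0\rangle$, where $H$ is Hermitian, $\|H\|\le1$ and $|t|\le G$.
\end{itemize}
There is a randomized algorithm that always outputs a vector within $\sigma$ of $|\psi\rangle$, in expected time $N_e(QG/\sigma)^{O(1)}$, with the following memory.

(a) For every such $U$ or $H$,
\begin{equation}
B=O\big((\log\ell)^2/\ell\big). \label{Ba}
\end{equation}

(b) Suppose a number $f$ is given such that no interval of length $2^{-\sqrt\ell}$ contains more than $fN$ eigenphases of $U$, or eigenvalues of $H$. Then
\begin{equation}
B=O\big(f\sqrt\ell+\ell^2\,2^{-\sqrt\ell}\big). \label{Bb}
\end{equation}
\end{theorem}

Theorem \ref{thm:sim} follows from a statement about arbitrary linear systems. Padding with an identity block, we may assume that their size is $N=2^Q$.

\begin{theorem}\label{thm:lin}
Let $C$ be a complex $N\times N$ matrix with $\|C\|\le1$ and $\|C^{-1}\|\le\kappa$ for a given $\kappa$, and let $\|b\|=1$. Let $\ell=\lceil\log_2(Q\kappa/\sigma)\rceil$ and assume $\ell\le Q^{3/2}$. There is a randomized algorithm that always outputs a vector within $\sigma$ of $C^{-1}b$, in expected time $N_e(Q\kappa/\sigma)^{O(1)}$.

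(a) For every $C$, its memory can be taken as in Eq. (\ref{Ba}).

(b) If it is given that at most $fN$ singular values of $C$ are below $2^{-\sqrt\ell}$, its memory can be taken as in Eq. (\ref{Bb}).
\end{theorem}

When $\kappa/\sigma=N^{\Theta(1)}$, part (a) gives expected polynomial time and
\[
O\big(N(\log\log N)^2/\log N\big)=o(N)
\]
bits. We know of no earlier polynomial time solver for such systems with sublinear memory. Liu, Nguyen and Yang \cite{LNY} use $O(N\log N)$ bits and need no bound on the condition number. Bauer et al.\ \cite{BKMT} reach $O(N)$ bits for multigrid on discretized differential equations. Part (b) is a spectral counterpart of the $N/2^{\Theta(\sqrt{\log N})}$ bound for directed reachability \cite{BBRS}.

The method is Gaussian elimination in $r\approx\ell/\log\ell$ blocks, with every Schur complement recomputed when it is needed. This meets two difficulties. First, the $r$ solves are nested, so their running times multiply and could reach $\kappa^{\Theta(r)}$. We show that for random blocks the product of the condition numbers telescopes to a polynomial. Second, the nested solves would together hold $N$ long numbers. We show that they can all work at once in the same two registers, with $O(\log\ell)$ bits per entry.

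Several ingredients have earlier sources. Computing in occupied registers goes back to \cite{BC,BCKLS}, and subtracting two runs to remove their initial contents is used in \cite{CP}. Exactly reversible rounded leapfrog steps appear in \cite{LV}, and propagating known errors to correct a result is defect correction \cite{Stetter}. Randomized elimination, low rank sketches and additive preconditioning are studied in \cite{PQY,HMT,DMY,Pan}, and sums of random Pauli matrices replace Gaussian matrices in \cite{CDBBT}.

Section II defines the storage format and a class of matrix expressions. Section III evaluates these expressions in shared registers. Section IV treats the inversion of one block and the choice of random blocks. Sections V and VI prove Theorems \ref{thm:lin} and \ref{thm:sim}.

\section{Low precision format for slices of a vector}

We take $Q$ large, so $\ell\ge\log_2Q$ is large too. The proof of Theorem \ref{thm:lin} will use only $\log_2Q\le\ell\le Q^{3/2}$ and $\kappa/\sigma\le2^{O(\ell)}$.

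Let $K$ be the least power of two that is at least $\ell^3$ for parts (a), and at least $2^{\sqrt\ell}$ for parts (b). In both cases
\begin{equation}
\ell^3\le K\le 2^{\sqrt\ell+1}=N^{o(1)}. \label{K}
\end{equation}
Tables of $\poly(K,Q)$ bits are therefore negligible compared with $N/K$. Let $c$ be a large constant power of two, fixed in Lemma \ref{lem:sketch}.

\subsection{Slices and their encoding}

Every vector will have a dimension that is a power of two between $n=2cN/K$ and $2cN$. We cut it into at most $K$ \emph{slices} of $n$ consecutive coordinates, and $P_j$ denotes the projection on slice $j$. We use the scaled norm
\[
|v|=\|v\|/\nu,
\]
where $\nu$ is the power of two in $[2\sqrt n,4\sqrt n)$. Let $[v]$ be $v$ with its real and imaginary parts rounded to nearest integers, with a fixed rule for ties. If $v$ is supported on one slice, then $|v-[v]|\le1/2$.

An integer $z$ is stored in a self-delimiting code of $O(\log(2+z^2))$ bits. Suppose $v$ has $d\ge n$ entries, their real and imaginary parts are multiples of $\delta$, and $|v|\le\Omega$. By concavity of the logarithm, $v$ occupies
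\begin{equation}
O\big(d\log(2+\Omega/\delta)\big)\ \text{bits}. \label{bits}
\end{equation}
This holds however unevenly the norm is spread over the entries. Sums, scalings and roundings are done by sequential scans that write a new copy.

\subsection{Queries to a matrix}

A \emph{query} $(Y,u,j,\delta)$ consists of a matrix $Y$, a vector $u$ supported on one slice with $|u|\le1$, a slice index $j$, and a tolerance $\delta$ that is a power of two. An \emph{answer} is a vector $w$ supported on slice $j$, with real and imaginary parts that are multiples of $\delta$, such that
\begin{equation}
|w-P_jYu|\le\delta. \label{answer}
\end{equation}
All tolerances, and all the grids on which vectors are stored, will be at least $2^{-O(\ell)}$.

A \emph{contraction} is a matrix of norm at most one. Two kinds of contractions are called \emph{basic}. For both, a query is answered deterministically in time $N_e2^{O(\ell)}$ with $O(n\ell)$ bits.

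The first kind is given by a list of $N_e2^{O(\ell)}$ terms, each a position and a value. Cut the input and output slices into pieces of about $n/Q$ entries. For each pair of pieces, hold both as arrays of $O(Q+\ell)$-bit numbers and scan the list.

The second kind is a layer of disjoint gates. A slice fixes the leading qubits, so a block $P_jYP_i$ is a tensor product of contractions on at most two of the other qubits each, as in \cite{AC}. Apply these factors in turn, each with error at most $\delta/(4Q)$, and round the result. Each factor needs only a constant number of simultaneous forward scans.

\subsection{Levels}

Fix a power of two $m$ with $n\le m\le 2N$, the dimension of the registers, and put $\eta=2^{-\ell^2}$. Basic matrices have \emph{level} $0$. From contractions of level at most $h$ we obtain contractions of level at most $h+1$ by three rules.
\begin{itemize}
\item[R1.] Take the product of two of them.
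\item[R2.] Take any contraction within $\eta$ of a linear combination of at most $K^5$ of them, with coefficients of modulus at most $K^5$.
\item[R3.] If $X$ is one of them and is Hermitian of size $m\times m$, take $T_p(I-X^2/2K^2)$, where $T_p$ is the Chebyshev polynomial of degree $p\le K^5$.
\end{itemize}
Only R3 restricts the dimension. Our derivations by these rules will be explicit and have $\poly(K)$ steps, so they can be stored.

Larger coefficients cost extra levels. Suppose a contraction equals a combination as in R2, but with coefficients up to $\Omega\ge1$. Its level is at most
\begin{equation}
h+O(1+\log_K\Omega), \label{scale}
\end{equation}
since we can first form it divided by a power of $K$ and then multiply by $K$ repeatedly.

\begin{proposition}\label{prop:eval}
Let $Y$ have level $O(\ell/\log K)$, let $\|b\|=1$, and let $\delta\ge2^{-O(\ell)}$. Any slice of $Yb$ can be computed deterministically to Euclidean error $\delta$, in time $N_e2^{O(\ell)}$, with
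\begin{equation}
O\big(m\log K+N\ell^2/K\big)\ \text{bits}. \label{mem}
\end{equation}
\end{proposition}

The first term of Eq. (\ref{mem}) grows neither with the number of nested uses of R3 nor with the precision. The next section proves the proposition.

\section{Canceling rounding errors in shared registers}

\subsection{Chebyshev polynomials as products of shears}

Let $X$ be as in R3. On pairs $(x,y)\in\mathbb C^m\oplus\mathbb C^m$, a leapfrog step consists of the three shears
\[
y\leftarrow y-\frac{Xx}{2K},\quad x\leftarrow x+\frac{Xy}{K},\quad y\leftarrow y-\frac{Xx}{2K}.
\]
If $a$ is an eigenvalue of $X/K$, the step acts on the corresponding plane by
\[
\begin{pmatrix}1-a^2/2&a\\-a(1-a^2/4)&1-a^2/2\end{pmatrix}.
\]
Conjugation by $\mathrm{diag}(1,\sqrt{1-a^2/4})$ turns this into a rotation with cosine $1-a^2/2$. Hence $p$ steps send $(u,0)$ to a pair whose first component is $T_p(I-X^2/2K^2)u$. Also, every positive or negative power of the step has norm at most $1+1/K$.

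Split each shear into commuting \emph{elementary shears}, one for each block $P_jXP_i$, in lexicographic order of $(j,i)$. The $p$ steps become a sequence $E_1,\dots,E_L$ with $L\le3K^7$. The shear $E_t$ reads a \emph{source} slice $z$ of one component. It adds $\theta_tP_{j_t}Xz$ to the \emph{target} slice $j_t$ of the other component, where $\theta_t\in\{1/K,-1/2K\}$.

A partly completed shear involves a matrix $(P_1+\dots+P_{j-1})X+P_jX(P_1+\dots+P_i)$, of norm at most $2$. So this shear and its inverse have norm at most $1+2/K$. A prefix $E_t\cdots E_1$ is a power of the step followed by at most three such shears. Writing an interval as a prefix times an inverse prefix gives
\begin{equation}
\|E_t\cdots E_{s+1}\|\le(1+2/K)^8\le\gamma:=e^{16/K}\le2 \label{stable}
\end{equation}
for $0\le s\le t\le L$. We call $\Phi_s=E_L\cdots E_{s+1}$ a \emph{tail}, with $\Phi_L=I$. We allow queries to tails, where $j$ refers to a slice of the first component. A query to the matrix in R3 is then a query to $\Phi_0$.

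\subsection{The evaluation procedure}

There is one global pair of integer registers $Z\in\mathbb Z[i]^{2m}$, initially zero. Each active call also has a private stack frame with a constant number of slices. Put $\Gamma=K^{11}$.

The procedure $\Eval(Y,u,j,\delta)$ returns $0$ if $\delta\ge2$. It answers directly if $Y$ is basic. Otherwise it computes one of the following vectors and rounds it to multiples of $\delta$.
\begin{itemize}
\item If $Y=Y_2Y_1$ by R1, it takes the sum over $i$ of $2\,\Eval(Y_2,w_i/2,j,\delta/\Gamma)$, where $w_i=\Eval(Y_1,u,i,\delta/\Gamma)$.
\item If $Y\approx\sum_i q_iY_i$ by R2, it takes the sum of $\tilde q_i\,\Eval(Y_i,u,j,\delta/\Gamma)$, where $\tilde q_i$ is a dyadic number within $\delta/\Gamma$ of $q_i$.
\item If $Y=\Phi_s$, it takes $\big(\mathrm{RUN}(\Gamma^2u)-\mathrm{RUN}(0)\big)/\Gamma^2$, with RUN as in Table \ref{code}.
\end{itemize}
Sums are accumulated one term at a time.

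\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|}
\hline
$\mathrm{RUN}(v)$:\\
\quad $w\leftarrow0$\\
\quad for $t=s,s+1,\dots,L$\\
\qquad $a\leftarrow v$ if $t=s$, otherwise $a\leftarrow\mathrm{INC}(t)$\\
\qquad $Z\leftarrow Z+[a]$\\
\qquad $w\leftarrow w+\Eval(\Phi_t,\,a-[a],\,j,\,\Gamma\delta)$\\
\quad $w\leftarrow w+P_jZ$\\
\quad for $t=L,L-1,\dots,s$\\
\qquad $a\leftarrow v$ if $t=s$, otherwise $a\leftarrow\mathrm{INC}(t)$\\
\qquad $Z\leftarrow Z-[a]$\\
\quad return $w$\\
\hline
$\mathrm{INC}(t)$:\\
\quad $z\leftarrow$ the source slice of $E_t$ in $Z$\\
\quad move the target slice of $Z$ to the stack, leaving zeros\\
\quad $a\leftarrow\theta_tK\Gamma^2\,\Eval(X,\,z/(K\Gamma^2),\,j_t,\,\delta/\Gamma)$\\
\quad put the target slice back\\
\quad return $a$, placed at the position of the target slice\\
\hline
\end{tabular}
\vspace{2mm}
\caption{Evaluation of a tail $\Phi_s$. The first loop applies the rounded shears and corrects each rounding error. The second loop restores the registers.\label{code}}
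\end{table}

The tree of calls does not depend on the data, and each call makes at most $\Gamma$ subcalls. A subcall either lowers the level and divides the tolerance by $\Gamma$, or goes to a tail of the same sequence and multiplies the tolerance by $\Gamma$. Start at level $h=O(\ell/\log K)$ with a tolerance $2^{-O(\ell)}\le\delta_0\le1$. A path then has at most $h$ steps of the first type and $h+\log_\Gamma(1/\delta_0)+1$ of the second.

Thus a path contains at most $D=O(\ell/\log K)$ calls, and $D\le\ell$ for large $\ell$. There are at most $\Gamma^{D}=2^{O(\ell)}$ calls in all. Every tolerance is at least $\delta_0\Gamma^{-h}\ge2^{-O(\ell)}\ge4\eta$.

\subsection{Exact restoration of the registers}

\begin{lemma}\label{lem:restore}
Every call leaves $Z$ as it found it.
\end{lemma}

\begin{IEEEproof}
We use induction on the tree of calls, and only RUN needs an argument. A call is a deterministic function of its arguments and of $Z$. Since INC hides the target slice, its value depends only on the other slices of $Z$. Adding $[a]$ changes only the target slice. So when the second loop reaches step $t$, it recomputes exactly the vector $a$ used by the first loop, and it subtracts the same integers.
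\end{IEEEproof}

\subsection{Accumulated error}

\begin{lemma}\label{lem:error}
Let $z_k=2k\Gamma^2\gamma^k$. Suppose a call with $k$ ancestors starts with $|Z|\le z_k$ and $|u|\le1$. Then it satisfies Eq. (\ref{answer}), and $|Z|\le K\Gamma^2$ throughout.
\end{lemma}

\begin{IEEEproof}
Since $D\le\ell\le K^{1/3}$, we have $z_D\le K\Gamma^2$. We again use induction on the tree. If $\delta\ge2$, the answer $0$ is correct, since all our matrices have norm at most $2$. Basic matrices were treated in Section II. In the remaining cases $\delta\le1$, and it suffices to have error $\delta/2$ before the final rounding.

For R1 we have $|w_i|\le2$, and the error is at most $3K\delta/\Gamma$. For R2 it is at most $K^5(K^5+2)\delta/\Gamma+\eta$. Both are below $\delta/2$.

Now consider $\mathrm{RUN}(v)$, where $|v|\le\Gamma^2$. Let $Z^0$ be the initial contents of the registers and $Z_t$ their contents after step $t$ of the first loop. Let $a_t$ be the vector used at that step, and put
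\[
\tau_t=a_t-[a_t],\qquad e_t=a_t-(E_t-I)Z_{t-1}\quad(t>s),
\]
with $e_s=0$. Then $|\tau_t|\le1/2$, and
\begin{multline}
Z_t=E_t\cdots E_{s+1}(Z^0+v)\\
+\sum_{i=s}^tE_t\cdots E_{i+1}(e_i-\tau_i). \label{traj}
\end{multline}

We show by induction on $t$ that $|e_t|\le\Gamma\delta$ and $|Z_t|\le z_{k+1}$. If $|Z_{t-1}|\le z_{k+1}$, the subcall in $\mathrm{INC}(t)$ meets the hypotheses of the lemma. Hence $|e_t|\le|\theta_t|K\Gamma^2\delta/\Gamma\le\Gamma\delta$. Equations (\ref{stable}) and (\ref{traj}) then give, also for $t=s$,
\[
|Z_t|\le\gamma\big(z_k+\Gamma^2+L\Gamma+L+1\big)\le\gamma(z_k+2\Gamma^2)\le z_{k+1}.
\]
The calls to the tails $\Phi_t$ therefore meet the hypotheses too. The second loop only revisits the same register contents.

The vector returned by RUN is within $(L+1)\Gamma\delta$ of
\[
P_jZ_L+\sum_tP_j\Phi_t\tau_t=P_j\Phi_s(Z^0+v)+\sum_tP_j\Phi_te_t.
\]
The rounding errors have canceled, and the last sum has norm at most $2L\Gamma\delta$. By Lemma \ref{lem:restore}, both runs start from the same $Z^0$, so $Z^0$ cancels in their difference. After division by $\Gamma^2$, the error is at most $(6L+2)\delta/\Gamma\le\delta/2$.
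\end{IEEEproof}

\subsection{Memory and time}

By Lemma \ref{lem:error} and Eq. (\ref{bits}), the registers take $O(m\log K)$ bits. The input of a subcall is $u$ itself, half of an answer, an integer vector divided by $K\Gamma^2$, or a rounding error $a-[a]$. Hence the grids do not become finer than $2^{-O(\ell)}$. All norms are at most $2^{O(\ell)}$. Each frame thus takes $O(n\ell)$ bits, and the stack takes $O(n\ell^2)=O(N\ell^2/K)$ bits. Each call costs at most $N_e2^{O(\ell)}$ operations apart from its subcalls.

To obtain slice $j$ of $Yb$, round each vector $\nu P_ib/2$ to a sufficiently fine grid $2^{-O(\ell)}$. Query it with a tolerance below $\delta/(4K)$, sum over $i$, and multiply by $2/\nu$. This proves Proposition \ref{prop:eval}.

\section{Inverses and random blocks}

\subsection{The level of an inverse}

\begin{lemma}\label{lem:inv}
Let $X$ be Hermitian of level $h$, with $\beta I\preceq X\preceq I$ and $\beta>0$.

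(i) If $X$ has size $m\times m$, then $\beta X^{-1}$ has level at most $h+O(1+\log_K(1/\beta))$.

(ii) For any size, $\beta X^{-1}$ has level at most $h+O(\log_2(\ell/\beta))$.
\end{lemma}

\begin{IEEEproof}
(i) First suppose $\beta\ge1/K$, and let $Y=I-X^2/2K^2$. Its spectrum lies in $[0,1-1/2K^4]$, and
\[
\beta^2X^{-2}=\frac{\beta^2}{2K^2}\sum_{p<K^5}Y^p+\beta^2X^{-2}Y^{K^5}.
\]
The last term has norm at most $e^{-K/2}\le\eta$. Moreover
\[
Y^p=2^{-p}\sum_{i=0}^p\binom pi T_{|p-2i|}(Y)
\]
is a convex combination of matrices given by R3. So $\beta^2X^{-2}$ has level at most $h+2$. Multiplying by $X$ and by $1/\beta$ gives $\beta X^{-1}$ at level $h+4$.

For general $\beta$, let $Y_\mu=\mu(X+\mu I)^{-1}$. The first case, applied to $(X+I)/2$, gives $Y_1$. Next,
\[
Y_{\mu/K}=Y_\mu\cdot K^{-1}\big(I-(1-1/K)Y_\mu\big)^{-1}.
\]
The matrix being inverted has eigenvalues $(x+\mu/K)/(x+\mu)\in[1/K,1]$, where $x$ runs over those of $X$. So dividing $\mu$ by $K$ costs $O(1)$ levels. Stop when $\beta/K<\mu\le\beta$. Then $I-Y_\mu$ has spectrum in $[1/2,1]$, and
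\[
\beta X^{-1}=(2\beta/\mu)\,Y_\mu\cdot\tfrac12(I-Y_\mu)^{-1}.
\]

(ii) Let $Y=I-X$, and choose $q$ with $\ell^2\le\beta2^q<2\ell^2$. Then
\[
\beta2^q\prod_{i=0}^{q-1}\frac{I+Y^{2^i}}2=\beta X^{-1}\big(I-Y^{2^q}\big)
\]
is within $e^{-\ell^2}$ of $\beta X^{-1}$. Repeated squaring forms the product in $O(q)$ levels.
\end{IEEEproof}

\subsection{Random blocks with a short description}

We need matrices that behave like Gaussian ones but can be stored in few bits. We use the following theorem of Brailovskaya and van Handel \cite[Theorem 2.6]{BvH}.

Let $\mathcal X$ be a deterministic Hermitian matrix of size $k$ plus a sum of independent centered Hermitian matrices, each of norm at most $\xi$. Let $\mathcal G$ be an independent Gaussian Hermitian matrix with the same mean and covariance. Put
\begin{gather*}
\chi^2=\|\mathbb E(\mathcal X-\mathbb E\mathcal X)^2\|,\\
\chi_*^2=\sup_{\|v\|=\|w\|=1}\mathbb E\,|v^\dagger(\mathcal X-\mathbb E\mathcal X)w|^2.
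\end{gather*}
For every $t\ge0$, with probability at least $1-ke^{-t}$, the Hausdorff distance between the spectra of $\mathcal X$ and $\mathcal G$ is at most a universal constant times
\begin{equation}
\chi_*t^{1/2}+\xi^{1/3}\chi^{2/3}t^{2/3}+\xi t. \label{univ}
\end{equation}

We also use a standard consequence of the net argument \cite{Vershynin}. If $c$ is a large enough constant and $q\ge cp$, the singular values of a $p\times q$ standard complex Gaussian matrix lie in $[\sqrt q/2,2\sqrt q]$ with probability at least $1-2e^{-q/c}$. This fixes $c$.

\begin{lemma}\label{lem:sketch}
Let $N'\in\{N,2cN\}$ and $n\le m\le N'/c$. There is a random $N'\times m$ matrix $S$, described by $\poly(K,Q)$ bits and listed by $N\poly(K,Q)$ terms, with the following property. Fix an $N'\times d$ matrix $V$ with orthonormal columns, where $d\le m/c$ or $d\ge cm$. With probability at least $1-1/N$, all $\min(d,m)$ singular values of $V^\dagger S$ lie in $[1/K,1]$.
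\end{lemma}

Taking $V=I$ shows that $S$ and $S^\dagger$ are basic with probability at least $1-1/N$.

\begin{IEEEproof}
Let $s=K^4Q^4$. Take independent uniform Pauli strings $W_1,\dots,W_s$ of size $N'$, and independent uniform $\zeta_a\in\{\pm1,\pm i\}$. Let $3S$ consist of the first $m$ columns of $s^{-1/2}\sum_a\zeta_aW_a$.

Let $Y$ be $3V^\dagger S$ or its adjoint, chosen to have size $p\times q$ with $q\ge cp$. We have $\mathbb E\,W_{ij}\overline{W_{kl}}=\delta_{ik}\delta_{jl}/N'$ and $\mathbb E\zeta_a=\mathbb E\zeta_a^2=0$. So $Y$ has the mean and covariance of a matrix of independent complex Gaussians of variance $1/N'$. Put $\rho=\sqrt{q/N'}\in[K^{-1/2},1]$ and
\[
\mathcal X=\begin{pmatrix}\rho I_p&Y\\Y^\dagger&-\rho I_q\end{pmatrix}.
\]
Its eigenvalues are $-\rho$ and $\pm\sqrt{\rho^2+y^2}$, where $y$ runs over the singular values of $Y$.

Here $\chi\le1$, $\chi_*\le2/\sqrt{N'}$ and $\xi\le s^{-1/2}$. With $t=4Q$, Eq. (\ref{univ}) is $O(K^{-2/3})$, so the Hausdorff distance is at most $\rho/20$. By the Gaussian bound, the eigenvalues of $\mathcal G$ are negative or lie in $[1.11\rho,2.24\rho]$. The positive eigenvalues of $\mathcal X$ are at least $\rho$, so they must lie in $[1.06\rho,2.29\rho]$. Hence $\rho/3\le y\le3\rho$ for every $y$. The singular values of $V^\dagger S$ thus lie in $[\rho/9,\rho]\subset[1/K,1]$. The failure probability is at most $2N'e^{-4Q}+2e^{-n/c}\le1/N$.
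\end{IEEEproof}

\section{Linear systems with less than one bit per unknown}

In this section $C$ need not be basic. It is enough that $C$ and $C^\dagger$ have level $O(\ell/\log K)$. In each of the two cases of Theorem \ref{thm:lin} we construct, with probability at least $1/2$, a contraction $Y$ of level $O(\ell/\log K)$ and a number $\Omega=2^{O(\ell)}$ such that
\begin{equation}
\|\Omega Y-C^{-1}\|\le\frac{\sigma}{8\kappa}. \label{goal}
\end{equation}
The last subsection turns this into an algorithm that never errs.

\subsection{Arbitrary spectra}

Let $r$ be the largest power of two not exceeding $\ell/\log_2K$. Put $d=N/r$ and $m=cd$. Let $\epsilon$ be the largest power of two not exceeding $\sigma\kappa^{-4}K^{-3r}/8$, so that $\epsilon\ge2^{-O(\ell)}$. Let $J$ embed $\mathbb C^N$ as the first coordinates of $\mathbb C^{2cN}$, and define
\[
A_0=JC^\dagger CJ^\dagger+\epsilon(I-JJ^\dagger).
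\]
Write $\lambda_1\ge\lambda_2\ge\cdots$ for eigenvalues. Those of $A_0$ lie in $[\epsilon,1]$, and $\lambda_{N+1}(A_0)=\epsilon$. The padding keeps the elimination from running out of dimensions.

Take independent $2cN\times m$ matrices $S_0,\dots,S_{r-1}$ from Lemma \ref{lem:sketch}. Define the pivots and Schur complements
\begin{equation}
X_g=S_g^\dagger A_gS_g,\quad A_{g+1}=A_g-A_gS_gX_g^{-1}S_g^\dagger A_g. \label{schur}
\end{equation}
The next lemma says that a badly conditioned pivot forces the norm of the Schur complements to fall soon afterwards. That norm can fall only by a factor $1/\epsilon$ in total.

\begin{lemma}\label{lem:tel}
With probability at least $1/2$, every $S_g$ is a contraction, every $X_g$ is invertible, and $\|A_r\|\le K^{3r}\epsilon$. On this event there are powers of two $1\ge\alpha_0\ge\alpha_1\ge\cdots$, with $\alpha_g=\epsilon$ for $g>r$, such that
\[
0\preceq A_g\preceq\alpha_gI,\qquad X_g\succeq\beta_gI,\qquad \beta_g=K^{-3c^2-3}\alpha_{g+c^2}.
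\]
The ratios $\kappa_g=\alpha_g/\beta_g$ satisfy
\begin{equation}
\prod_{g=0}^{r-1}\kappa_g\le K^{(3c^2+3)r}\epsilon^{-c^2}=2^{O(\ell)}. \label{tel}
\end{equation}
\end{lemma}

\begin{IEEEproof}
Condition on $S_0,\dots,S_{g-1}$. Apply Lemma \ref{lem:sketch} to $S_g$ with three choices of $V$: the identity, the top $cm$ eigenvectors of $A_g$, and the top $d$ eigenvectors of $A_g$. The total failure probability over all $g$ is at most $3r/N\le1/2$. Assume there is no failure.

The matrix $A_0-A_g$ has rank at most $gm$, and $cm+gm\le2cN$ for $g\le r$. Weyl's inequality gives $\lambda_{cm}(A_g)\ge\lambda_{cm+gm}(A_0)\ge\epsilon$. Inductively $A_g\succeq0$, so the second choice of $V$ gives
\begin{equation}
X_g\succeq K^{-2}\lambda_{cm}(A_g)\,I. \label{pivot}
\end{equation}
In particular $X_g$ is invertible, and
\[
x^\dagger A_{g+1}x=\min_y\,(x-S_gy)^\dagger A_g(x-S_gy).
\]
This shows that $0\preceq A_{g+1}\preceq A_g$.

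Now let $V$ be the third choice. The $d\times m$ matrix $V^\dagger S_g$ has a right inverse $W$ of norm at most $K$. Put $\Pi=I-S_gWV^\dagger$. Then $V^\dagger\Pi=0$ and $\|\Pi\|^2\le(1+K)^2\le K^3$. Taking $y=WV^\dagger x$ in the minimum gives $A_{g+1}\preceq\Pi^\dagger A_g\Pi$. The top $d$ eigenvectors contribute nothing to the right side, so
\[
\lambda_i(A_{g+1})\le K^3\lambda_{i+d}(A_g).
\]
Iterating, we get
\begin{equation}
\|A_{g+p}\|\le K^{3p}\lambda_{1+pd}(A_g)\qquad(g+p\le r). \label{shift}
\end{equation}
With $g=0$ and $p=r$, this is the bound on $\|A_r\|$.

For $g\le r$, let $\alpha_g$ be the power of two in $[\|A_g\|,2\|A_g\|)$. These numbers are nonincreasing and lie in $[\epsilon,1]$. If $g+c^2\le r$, Eq. (\ref{shift}) with $p=c^2$ gives
\[
\lambda_{cm}(A_g)\ge K^{-3c^2}\alpha_{g+c^2}/2.
\]
If $g+c^2>r$, the same inequality holds because $\alpha_{g+c^2}=\epsilon$. Together with Eq. (\ref{pivot}), this proves $X_g\succeq\beta_gI$. Finally, $\prod_g\alpha_g/\alpha_{g+c^2}$ telescopes to $c^2$ ratios, each at most $1/\epsilon$.
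\end{IEEEproof}

We now count levels. Let $h_g$ be the level of $\hat A_g=A_g/\alpha_g$. By Eq. (\ref{scale}), $h_0=O(\ell/\log K)$. The matrix $S_g^\dagger\hat A_gS_g$ has size $m\times m$ and spectrum in $[1/\kappa_g,1]$. By Lemma \ref{lem:inv}(i), $Y_g=\beta_gX_g^{-1}$ has level at most $h_g+O(1+\log_K\kappa_g)$. Equation (\ref{schur}) reads
\[
\hat A_{g+1}=\frac{\alpha_g}{\alpha_{g+1}}\Big(\hat A_g-\kappa_g\hat A_gS_gY_gS_g^\dagger\hat A_g\Big),
\]
and $\alpha_g/\alpha_{g+1}\le\kappa_g$. Thus $h_{g+1}\le h_g+O(1+\log_K\kappa_g)$. By Eq. (\ref{tel}), all the $\hat A_g$ and $Y_g$ have level
\[
O\Big(\frac{\ell}{\log K}+r+\sum_g\log_K\kappa_g\Big)=O\Big(\frac{\ell}{\log K}\Big).
\]

It remains to assemble the inverse. Put
\[
M_g=I-\kappa_gS_gY_gS_g^\dagger\hat A_g,\qquad F_g=M_0M_1\cdots M_{g-1},
\]
with $F_0=I$. Then $A_{g+1}=A_gM_g$, so $A_g=A_0F_g$. Define
\[
R=\sum_{g=0}^{r-1}\beta_g^{-1}F_gS_gY_gS_g^\dagger F_g^\dagger .
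\]
By Eq. (\ref{schur}), $A_0RA_0=\sum_g(A_g-A_{g+1})=A_0-A_r$. Since $A_0^{-1}J=J(C^\dagger C)^{-1}$, it follows that
\[
C^{-1}-J^\dagger RJC^\dagger=(C^\dagger C)^{-1}J^\dagger A_rJ\,C^{-1}.
\]
The right side has norm at most $\kappa^3K^{3r}\epsilon\le\sigma/(8\kappa)$.

Each $M_g/(2\kappa_g)$ is a contraction of level $O(\ell/\log K)$, and so is its adjoint. Hence $J^\dagger RJC^\dagger$ is a combination of $r$ products, each of $O(r)$ contractions of that level. The coefficients are at most $\beta_g^{-1}\prod_i(2\kappa_i)^2=2^{O(\ell)}$. Dividing by their sum $\Omega$ gives Eq. (\ref{goal}).

Here $m=O(N\log\ell/\ell)$ and $K=\Theta(\ell^3)$. The memory in Eq. (\ref{mem}) is therefore $O(N(\log\ell)^2/\ell)$.

\subsection{Few small singular values}

Now $K=\Theta(2^{\sqrt\ell})$. Let $d$ be the least power of two that is at least $\max(fN,n)$, and put $m=cd$. If $cm>N$, then $f$ is bounded below by a constant and part (a) already gives Eq. (\ref{Bb}). So assume $cm\le N$.

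Let $A=C^\dagger C$, and let the columns of $V$ be orthonormal eigenvectors for its $d$ smallest eigenvalues. The other eigenvalues are at least $K^{-2}$. Take an $N\times m$ matrix $S$ from Lemma \ref{lem:sketch}. With probability at least $1-2/N$, its conclusion holds for both $V$ and $I$.

Put $\tilde A=A+SS^\dagger$. Write a unit vector as $x=x_1+x_2$, with $x_1$ in the range of $V$ and $x_2$ orthogonal to it. If $\|x_2\|\ge1/(4K)$, then $x^\dagger Ax\ge K^{-4}/16$. Otherwise
\[
\|S^\dagger x\|\ge\|x_1\|/K-\|x_2\|\ge1/(2K).
\]
So $K^{-5}I\preceq\tilde A/2\preceq I$. Since $\log K=O(\ell/\log K)$, Lemma \ref{lem:inv}(ii) shows that $2K^{-5}\tilde A^{-1}$ has level $O(\ell/\log K)$.

The Woodbury identity gives
\begin{gather*}
X:=I-S^\dagger\tilde A^{-1}S=(I+S^\dagger A^{-1}S)^{-1},\\
C^{-1}=\big(\tilde A^{-1}+\tilde A^{-1}SX^{-1}S^\dagger\tilde A^{-1}\big)C^\dagger.
\end{gather*}
The matrix $X$ has size $m\times m$ and spectrum in $[1/(1+\kappa^2),1]$. Lemma \ref{lem:inv}(i) inverts it in $O(\ell/\log K)$ further levels. This gives Eq. (\ref{goal}) with no error. The memory in Eq. (\ref{mem}) is $O(fN\sqrt\ell+N\ell^22^{-\sqrt\ell})$.

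\subsection{Checking the answer}

The algorithm does not know whether its random matrices are good. In part (a) it also does not know $\alpha_0,\dots,\alpha_r$. There are only $O(\ell)^{r+1}=2^{O(\ell)}$ possible sequences, so it tries each in turn.

For each trial, it uses Proposition \ref{prop:eval} to compute the slices of a candidate $x\approx\Omega Yb$, aiming at total error $\sigma/(8\kappa)$. It abandons the trial if the time or memory bound is exceeded, or if $\|x\|>2\kappa$. Every slice is computed from zeroed registers. So within one trial, a slice has the same value each time it is recomputed.

The algorithm then estimates $\|Cx-b\|$ to within $\sigma/(4\kappa)$. This takes at most $K^2$ queries to $C$ on scaled slices of $x$, and it does not rely on the random matrices being good. If the estimate is at most $\sigma/(2\kappa)$, the algorithm recomputes $x$ slice by slice and outputs it.

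An accepted vector satisfies $\|x-C^{-1}b\|\le\kappa\|Cx-b\|\le\sigma$. With good random matrices and the right sequence, Eq. (\ref{goal}) gives $\|Cx-b\|\le\sigma/(4\kappa)$, so the trial is accepted. If no trial is accepted, the algorithm draws new matrices. The expected number of draws is at most two. This proves Theorem \ref{thm:lin}.

\section{Periodic circuits and Hamiltonians}

We write $|\psi\rangle$, up to an error $\sigma/2$, as
\begin{equation}
\sum_aw_aC_a^{-1}|0\rangle, \label{res}
\end{equation}
with $2^{O(\ell)}$ terms, $\sum_a|w_a|=O(1)$, $\|C_a\|\le1$ and $\|C_a^{-1}\|\le4G$.

\subsection{Periodic circuits}

Let $\rho=1-1/(2G)$, let $M=\lceil2G\ln(4/\sigma)\rceil$, and put $z_a=\rho e^{2\pi ia/M}$. Since $M>G$, expanding in geometric series gives
\[
\frac1M\sum_{a=0}^{M-1}z_a^{-G}(I-z_aU)^{-1}=U^G\sum_{p\ge0}(\rho U)^{pM}.
\]
We have $\rho^M\le\sigma/4$, so the right side is within $\sigma/2$ of $U^G$. Also $\rho^{-G}\le2$. This gives Eq. (\ref{res}) with $C_a=(I-z_aU)/2$.

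Multiplying the layers of $U$ along a balanced binary tree shows that $C_a$ and $C_a^\dagger$ have level $O(\sqrt\ell)$. By Eq. (\ref{K}), this is $O(\ell/\log K)$.

For part (b), note that $|1-\rho e^{i\varphi}|\ge\sqrt2\,|\varphi|/\pi$ when $|\varphi|\le\pi$. The singular values of $C_a$ below $2^{-\sqrt\ell}$ therefore come from an arc of length less than $9\cdot2^{-\sqrt\ell}$. There are at most $9fN$ of them.

The hypothesis of part (b) can be checked from traces. Let $q=\lfloor2^{\sqrt\ell}\rfloor$, and suppose $|\mathrm{tr}\,U^p|\le N/q$ for $1\le p<q$. The Fej\'er kernel $\sum_{|p|<q}(1-|p|/q)e^{ip\varphi}$ is nonnegative, and it is at least $q/2$ for $|\varphi|\le1/q$. Any translate of it sums to at most $3N$ over the eigenphases. So one can take $f=6/q$, and then $B=O(\ell^22^{-\sqrt\ell})$.

\subsection{Hamiltonians}

Integrating around the rectangle with corners $\pm2\pm i/G$,
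\[
e^{-iHt}=\frac1{2\pi i}\oint e^{-izt}(zI-H)^{-1}\,dz.
\]
The contour has length at most $12$. On it $|e^{-izt}|\le e$ and $\|(zI-H)^{-1}\|\le G$, so the derivative of the integrand has norm $O(G^2)$. A Riemann sum with $O(G^2/\sigma)$ points $z_a$ gives Eq. (\ref{res}) with the basic matrices $C_a=(z_aI-H)/4$. In part (b), each has at most $8fN$ singular values below $2^{-\sqrt\ell}$.

\subsection{Summing the solutions}

Fix an output slice. For each $a$ in turn, run the solver of Section V with $\kappa=4G$ and an error that is a small constant times $\sigma/K$. Keep only the chosen slice of its output, and add $w_a$ times that slice to an accumulator. By Eq. (\ref{bits}), the accumulator needs $O(n\ell)$ bits. This gives the slice of Eq. (\ref{res}) within $\sigma/(2K)$.

Write that slice to the output and reuse the memory for the next one. There are at most $K$ slices, so the total error is at most $\sigma$. The solver is run $2^{O(\ell)}$ times. This proves Theorem \ref{thm:sim}.

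\section{Summary and open questions}

For periodic and time-independent evolution, the logarithmic growth of the memory per amplitude disappears once a polynomial amount of recomputation is allowed. The state vector is never stored, and its amplitudes are produced one slice at a time.

\subsection{Main findings}

All of the following assume $\ell\le Q^{3/2}$ and use a randomized algorithm with polynomial expected overhead.
\begin{itemize}
\item A periodic circuit whose period has depth at most $2^{\sqrt\ell}$ can be simulated with $O((\log\ell)^2/\ell)$ bits per amplitude. So can the evolution under a time-independent Hamiltonian.
\item If each interval of length $2^{-\sqrt\ell}$ holds at most a fraction $2^{-\Omega(\sqrt\ell)}$ of the spectrum, then $2^{-\Omega(\sqrt\ell)}$ bits per amplitude suffice.
\item The first bound also holds per unknown for every linear system, with the condition number in place of $G$. The second holds when there are correspondingly few small singular values.
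\end{itemize}

\subsection{Open questions}

\begin{itemize}
\item Can circuits without periodicity be simulated with $O(1)$ bits per amplitude and polynomial overhead? Adding a clock makes a circuit periodic, but it multiplies the dimension by $G$, which is more than our method saves.
\item Is $B=2^{-\Omega(\sqrt\ell)}$ possible for every spectrum? Part (b) does not help when the singular values are spread evenly over all dyadic scales between $1/\kappa$ and $1$.
\item The constants and the exponent in our bounds are very large, and the algorithm is not useful at $50$ qubits. How close to linear in $G$ can the time be with less than one bit per amplitude, and can the randomness be removed?
\end{itemize}

\begin{thebibliography}{99}
\bibitem{Betelu} S. I. Betelu, ``The limits of quantum circuit simulation with low precision arithmetic,'' arXiv:2005.13392, 2020.
\bibitem{HPW} N. Huffman, D. Pavlichin and T. Weissman, ``Lossy compression for Schr\"odinger-style quantum simulations,'' arXiv:2401.11088, 2024.
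\bibitem{AC} S. Aaronson and L. Chen, ``Complexity-theoretic foundations of quantum supremacy experiments,'' CCC 2017, arXiv:1612.05903.
\bibitem{CDS} S. Chakraborty, S. Datta and K. Shandilya, ``Catalytic space-efficient algorithms for distance and determinant,'' arXiv:2610.41723, 2026.
\bibitem{LNY} Y. Liu, H.-A. Nguyen and J. Yang, ``Numerical linear algebra in linear space,'' arXiv:2507.02433, 2025.
\bibitem{BKMT} D. Bauer, N. Kohl, S. F. McCormick and R. Tamstorf, ``Multigrid with linear storage complexity,'' arXiv:2511.19036, 2025.
\bibitem{BBRS} G. Barnes, J. F. Buss, W. L. Ruzzo and B. Schieber, ``A sublinear space, polynomial time algorithm for directed $s$-$t$ connectivity,'' SIAM J. Comput. 27, 1998.
\bibitem{BC} M. Ben-Or and R. Cleve, ``Computing algebraic formulas using a constant number of registers,'' SIAM J. Comput. 21, 1992.
\bibitem{BCKLS} H. Buhrman, R. Cleve, M. Kouck\'y, B. Loff and F. Speelman, ``Computing with a full memory: catalytic space,'' STOC 2014.
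\bibitem{CP} J. Cook and E. Pyne, ``Efficient catalytic graph algorithms,'' arXiv:2509.06209, 2025.
\bibitem{LV} D. Levesque and L. Verlet, ``Molecular dynamics and time reversibility,'' J. Stat. Phys. 72, 1993.
\bibitem{Stetter} H. J. Stetter, ``The defect correction principle and discretization methods,'' Numer. Math. 29, 1978.
\bibitem{PQY} V. Y. Pan, G. Qian and X. Yan, ``Random multipliers numerically stabilize Gaussian and block Gaussian elimination: proofs and an extension to low-rank approximation,'' Linear Algebra Appl. 481, 2015.
\bibitem{HMT} N. Halko, P.-G. Martinsson and J. A. Tropp, ``Finding structure with randomness,'' SIAM Review 53, 2011.
\bibitem{DMY} M. Derezi\'nski, C. Musco and J. Yang, ``Faster linear systems and matrix norm approximation via multi-level sketched preconditioning,'' SODA 2025.
\bibitem{Pan} V. Y. Pan et al., ``Additive preconditioning for matrix computations,'' Linear Algebra Appl. 432, 2010.
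\bibitem{CDBBT} C.-F. Chen, A. M. Dalzell, M. Berta, F. G. S. L. Brand\~ao and J. A. Tropp, ``Sparse random Hamiltonians are quantumly easy,'' Phys. Rev. X 14, 2024.
\bibitem{BvH} T. Brailovskaya and R. van Handel, ``Universality and sharp matrix concentration inequalities,'' Geom. Funct. Anal. 34, 2024.
\bibitem{Vershynin} R. Vershynin, ``Introduction to the non-asymptotic analysis of random matrices,'' arXiv:1011.3027, 2010.
\end{thebibliography}

\end{document}
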